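# Weak Feedback Can Destroy the Almost Global Asymptotic Stability of Cascade Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we show that the triangular structure in the cascade theorem of Welde, Kvalheim, and Kumar cannot be relaxed to a small-gain condition. Fix any two almost globally asymptotically stable subsystems on closed manifolds whose chain recurrent points are hyperbolic equilibria. If the outer state space has dimension at least three, there is a nonempty open set of interconnection terms for each of which a suitable, arbitrarily $C^\infty$-small feedback into the inner subsystem creates a stable periodic orbit. In dimension two such interconnection terms exist, but on orientable surfaces they are nowhere dense. In dimension one there are none. If the outer dimension is at least two and some inner equilibrium has exactly one unstable eigenvalue, we also construct a cascade for which one feedback law fails at *every* sufficiently small positive gain. In this example, the largest outer Lyapunov exponent over that equilibrium equals the inner instability rate. This is optimal: if the exponent is strictly smaller over every unstable inner equilibrium, almost global stability survives all $C^1$-small perturbations.

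## I. Introduction

We study systems of the form
$$\dot x=f(x,y),\qquad \dot y=g(y)+k(x,y),\tag{1}$$
where the *feedback* $k$ is small. The outer state $x$ and the inner state $y$ evolve on closed, connected Riemannian manifolds $X$ and $Y$ of dimensions $n\ge1$ and $d\ge1$. All vector fields are $C^\infty$.

When $k=0$, system (1) is a cascade. Let $0_Y$ be the stable equilibrium of $g$. Welde, Kvalheim, and Kumar [1] prove that the cascade is almost globally asymptotically stable if $g$ and $f(\cdot,0_Y)$ are, provided that their chain recurrent points are hyperbolic equilibria. On closed manifolds, the theorem needs no time scale separation and no assumption on $f$ away from $y=0_Y$.

Physical subsystems load one another, so it matters whether the conclusion survives a weak feedback. We show that it can fail, and we determine the outer dimensions and the time scales at which failure is possible.

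### A. Prior Work on Weakly Coupled Systems

For input to state stable subsystems, the small-gain theorem [2] extends stability from cascades to weak feedback loops. Almost global input to state stability yields a cascade theorem [3], and Angeli and Praly [4] show that almost global convergence tolerates small exogenous disturbances when there is a strict Lyapunov function and the undesired equilibria are exponentially unstable. For feedback loops, Feketa, Stein Shiromoto, and Dashkovskiy [5] reach an almost global conclusion under an additional density condition on the coupled system. The theory of multistable systems [6], [7] measures distance to a union of invariant sets, so it does not decide whether a new attractor appears near an unstable one. We know of no earlier result deciding whether the cascades of [1] tolerate weak feedback.

Our mechanism comes from bifurcation theory. Homoclinic orbits of volume-contracting saddles can produce sinks despite several unstable directions; see Turaev [8] and Tatjer [9], and [10] for the $C^1$ theory. Our first example is related to the orbit-flip and double-eigenvalue bifurcations surveyed in [11]. Pole placement is also used to control chaos [12], with inputs of small amplitude but not of small derivative. In our setting, both subsystems are prescribed, only the inner equation is perturbed, and all derivatives of the perturbation are small. Under these constraints we obtain failure on a whole interval of gains in one result, and on a whole open set of cascades in another.

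### B. Motivating Example

The example of [1] joins two damped pendula. We will see that the same pendula, joined by a different interconnection term satisfying all hypotheses of [1], oscillate forever from an open set of initial conditions under a feedback $\varepsilon k$, for every small $\varepsilon>0$.

A matrix calculation suggests why. While the inner state lingers near an unstable equilibrium, suppose its deviations grow by $\Lambda^m$, and those of the outer state grow by $U^m$. A return map may then have derivative
$$\begin{bmatrix}U^m&0\\0&\Lambda^m\end{bmatrix}\begin{bmatrix}\alpha&1\\ \beta&1\end{bmatrix},$$
where $\beta$ represents feedback. For $\beta=0$, it has the unstable eigenvalue $\Lambda^m$. For $\alpha=\beta=-(\Lambda/U)^m$, it is nilpotent. Thus if $U>\Lambda$, the outer subsystem can amplify an exponentially weak feedback enough to cancel the inner instability.

In Sec. II, we construct the counterexamples. In Sec. III, we prove a robustness criterion showing that their dimensions and rates are optimal. We return to the pendula in Sec. IV, and we discuss the results and conclude in Secs. V and VI. Two control-theoretic lemmas are proved in the Appendix.

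## II. Loss of Almost Global Asymptotic Stability

**Definition 1.** A vector field is *almost globally asymptotically stable* if it has an asymptotically stable equilibrium whose basin has full measure. (The basin is then open and dense.) It is *admissible* if, in addition, its chain recurrent set $\mathcal R$ consists of hyperbolic equilibria.

For admissible fields $f_0$ on $X$ and $g$ on $Y$, with stable equilibria $0_X$ and $0_Y$, let $\mathcal C(f_0,g)$ be the space of all $f$ with $f(\cdot,0_Y)=f_0$, in the $C^\infty$ topology. We identify $f$ with the cascade $(f,g)$. Every such cascade is almost globally asymptotically stable by [1, Thm. 1].

**Definition 2.** A cascade is *robust* if every sufficiently $C^1$-close vector field on $X\times Y$ is almost globally asymptotically stable. It is *fragile* if there are feedbacks $k_j\to0$ in $C^\infty$, vanishing near $X\times\{0_Y\}$, for each of which (1) has an exponentially stable, nonconstant periodic orbit.

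Such an orbit has an open basin, so a fragile cascade is not robust. A closed manifold of positive dimension is not contractible, so an admissible $g$ always has an unstable equilibrium.

**Definition 3.** For an unstable equilibrium $q$ of $g$, let $\lambda_q>0$ be the largest real part of an eigenvalue of $Dg(q)$. The *frozen system* $f_q=f(\cdot,q)$ has a flow $\Theta_q^t$. For a compact invariant set $C$ of this flow, put
$$\chi_q(C)=\lim_{t\to\infty}\frac1t\log\max_{x\in C}\|D\Theta_q^t(x)\|.$$

**Fact 1** (Schreiber [13]). *The number $\chi_q(C)$ is the supremum of the largest Lyapunov exponents of the ergodic measures supported in $C$.*

A periodic saddle of a diffeomorphism is *sectionally dissipative* if it has exactly one unstable multiplier $U$, and $|US_i|<1$ for every other multiplier $S_i$. It has a *homoclinic tangency* if the stable and unstable manifolds of its orbit intersect nontransversely.

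**Fact 2** (Newhouse [14], Palis and Viana [15]; see also [16] and [17, Prop. 11, Sec. 4.1]). *Let $T_0$ be a smooth diffeomorphism of a closed manifold with a homoclinic tangency at a sectionally dissipative saddle. Every $C^2$ neighborhood of $T_0$ contains a nonempty $C^\infty$-open set $\mathcal N$ with a continuously varying, sectionally dissipative periodic saddle $p(T)$, which has a homoclinic tangency for a $C^\infty$-dense set of $T\in\mathcal N$.*

Our constructions use a planar vector field $v$ with a homoclinic loop. Set $v(\xi,\eta)=(\xi,-3\eta)$ near $Q=[-5,5]^2$, join the outgoing ray at $(5,0)$ to the incoming ray at $(0,5)$ by a smooth arc outside $Q$, and extend $v$ so that this arc is a trajectory. Let $\Gamma$ be the resulting loop, including the origin.

We will also transplant local models. Suppose $\hat f(x,y)$ is defined near a compact subset of $\mathbb R^n\times\{q\}$. Regard $\mathbb R^n$ as a chart of $X$, and put
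$$f(x,y)=\rho(x)\rho_q(y)\hat f(x,y)+\rho_0(y)f_0(x).\tag{2}$$
Here $\rho,\rho_q,\rho_0$ are nonnegative bump functions equal to one near the compact set, $q$, and $0_Y$, respectively. The supports of $\rho_q$ and $\rho_0$ are disjoint and contain no other equilibria of $g$. Then $f\in\mathcal C(f_0,g)$.

### A. Main Results

**Theorem 1** (Failure at Every Small Gain). *Let $n\ge2$, let $f_0$ and $g$ be admissible, and suppose $g$ has an equilibrium $q$ with a one-dimensional unstable manifold. There exist $f\in\mathcal C(f_0,g)$, a feedback $k$ vanishing near $X\times\{0_Y\}$, and $\varepsilon_0>0$ such that*
$$\dot x=f(x,y),\qquad \dot y=g(y)+\varepsilon k(x,y)$$
*has an exponentially stable periodic orbit for every $\varepsilon\in(0,\varepsilon_0)$. Moreover, $\chi_q(X)=\lambda_q$, and $\chi_{q'}(X)=0$ at every other unstable equilibrium $q'$ of $g$.*

*Proof.* Rescale time so that $\lambda_q=1$. A smooth scalar vector field is smoothly linearizable at a hyperbolic zero, so the local unstable manifold of $q$ has a coordinate in which $\dot y=y$. We first work with this scalar $y$ and with $x=(\xi,\eta)\in\mathbb R^2$.

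Choose bump functions $\gamma_0,\gamma_1,\gamma_2$ supported in $(-2,2)$, $(2,3)$, $(3,4)$, respectively, with
$$\gamma_0=1\text{ on }[-1,1],\qquad \int_1^\infty\gamma_i(\eta)\frac{d\eta}{3\eta}=1\quad(i=0,1,2).$$
Put $c_i(x)=\gamma_0(\xi)\gamma_i(\eta)$. For a smooth function $G$ with $G(0)=0$, to be chosen in Step 2, consider
$$\begin{aligned}\dot x&=v(x)+\big[c_0(x)\,y+c_2(x)\,\eta^{-1/3}G(\eta^{1/3}y)\big]\partial_\xi,\\ \dot y&=y-\varepsilon\,c_1(x)\,\eta^{-1/3}.\end{aligned}\tag{3}$$
Let $\Pi$ be the section $\xi=1$, with coordinates $(\eta,y)$ near zero, and let $\varphi(y)=ye^{-1/y}$ for $y>0$. We proceed in four steps.

**Step 1.** *There are smooth functions $a,b$ on $\Pi$, independent of $G$ and $\varepsilon$, with $a(0,0)=b(0,0)=0$ and $\partial_yb(0,0)>0$, such that the return map $(\eta,y)\mapsto(\eta^+,y^+)$ is given by*
$$w=b-\varepsilon,\qquad \xi_0=w+a+G(b),\tag{4}$$
$$\varphi(y^+)=we^{-\xi_0/w},\qquad \eta^+=(w/y^+)^3,\tag{5}$$
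*whenever $\varepsilon$ is small, $w>0$, $\xi_0+w>0$, and $(\eta^+,y^+)\in\Pi$.*

*Proof.* Follow $\Gamma$ from $\Pi$ to the section $\eta=4$ on the incoming ray. Let $(a,b)$ be the arrival values of $(\tilde\xi,\tilde y)=\eta^{1/3}(\xi,y)$. This passage misses the supports of $c_1$ and $c_2$, and $b$ is $y$ times a positive function.

In the strip $|\xi|\le1$, $1\le\eta\le4$, we have
$$\dot{\tilde\xi}=\gamma_0(\eta)\tilde y+\gamma_2(\eta)G(\tilde y),\qquad \dot{\tilde y}=-\varepsilon\gamma_1(\eta),\qquad \dot\eta=-3\eta.$$
The functions $\gamma_2,\gamma_1,\gamma_0$ act in succession, each with time integral one. Hence the trajectory reaches $\eta=1$ with $(\xi,y)=(\xi_0,w)$.

In the unit square, $\dot\xi=\xi+y$, $\dot y=y$, and $\dot\eta=-3\eta$. The quantity $\xi+y$ is positive and increasing, so $\xi$ increases to $1$. The first integrals $ye^{-\xi/y}$ and $\eta y^3$ give (5). ▼

**Step 2.** *For a suitable $G$, the return map has a fixed point for every small $\varepsilon>0$.*

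*Proof.* For small $r>0$, define
$$\beta(r)=\frac{\varphi'(r)}{\partial_yb(0,r)},\quad w_*(r)=\varphi(r)e^{-\beta},\quad \eta_*(r)=\Big(\frac{w_*}{r}\Big)^3,\quad \kappa(r)=(1+\beta)w_*.$$
Extended by zero to $r\le0$, these functions are smooth and flat at zero. Hence $r\mapsto b(\eta_*(r),r)$ is a local diffeomorphism fixing zero. We may therefore define a smooth $G$ near zero by requiring that $\psi=a+G\circ b$ satisfy
$$\psi(\eta_*(r),r)=-\kappa(r).\tag{6}$$
In particular, $G(0)=0$.

The function $\varepsilon(r)=b(\eta_*(r),r)-w_*(r)$ vanishes at zero with positive derivative, so it takes every small positive value. At $\varepsilon=\varepsilon(r)$ and $(\eta,y)=(\eta_*(r),r)$, equation (4) gives $w=w_*$ and $\xi_0=-\beta w_*$. Thus $\xi_0+w>0$ and $we^{-\xi_0/w}=\varphi(r)$. Since $\varphi$ is injective, (5) shows that this point is fixed. ▼

**Step 3.** *The multipliers of this fixed point tend to zero as $r\to0$.*

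*Proof.* Differentiating (4) and (5) at the fixed point gives
$$\varphi'(r)\,dy^+=-e^\beta(\beta\,db+d\psi),\qquad d\eta^+=3\eta_*\Big(\frac{db}{w_*}-\frac{dy^+}{r}\Big).$$
By (6), $\partial_y\psi=-\kappa'+O(\eta_*')$. Therefore
$$\partial_yy^+=e^\beta\,\frac{\kappa'-\beta\,\partial_yb+O(\eta_*')}{\varphi'}.$$
We have $\varphi'=(1+1/r)e^{-1/r}$, $\eta_*=e^{-3/r-3\beta}$, and $\kappa'=e^{-\beta}[(1+\beta)\varphi'-\beta\beta'\varphi]$. It follows that
$$\kappa'/\varphi'\to1,\qquad \beta\,\partial_yb/\varphi'\to1,\qquad \eta_*'/\varphi'\to0,$$
so $\partial_yy^+\to0$. Also, $\partial_\eta y^+=O(re^{1/r})$, and both partial derivatives of $\eta^+$ are $O(e^{-2/r}/r)$. The trace and determinant of the Jacobian thus tend to zero. ▼

**Step 4.** *The model extends to $X\times Y$ with the stated exponents.*

*Proof.* The periodic orbits converge to $\Gamma\times\{0\}$ as $r\to0$. Outside the unit square this follows from continuous dependence. Inside it, $0<y\le r$ and $\xi\eta^{1/3}=w_*(t-\beta)$ for $0\le t\le1/r+\beta$.

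Add outer coordinates $z\in\mathbb R^{n-2}$ with $\dot z=-z$. Complete $y$ to a chart of $Y$ in which the local unstable manifold is the first axis, and let the feedback act along that axis. The variational equation normal to the axis contracts uniformly near $q$. The additional Floquet multipliers therefore lie inside the unit circle. Apply (2) around $\Gamma\times\{0\}$, and multiply the feedback by $\rho\rho_q$. For small $r$, the periodic orbits are unaffected.

The frozen field is $\rho\cdot(v,-z)$ at $q$, and zero at the other unstable equilibria. The return map of $v$ near $\Gamma$ is $\eta\mapsto a(\eta,0)^3=O(\eta^3)$ where defined. So if the support of $\rho$ is thin enough, it contains no periodic orbit of $(v,-z)$ and no equilibrium but the origin. By the contraction in $z$ and the Poincaré–Bendixson theorem, every recurrent point of $f_q$ is an equilibrium. The largest eigenvalue at the origin is $1$, and the linearization vanishes wherever $\rho=0$. Fact 1 gives $\chi_q(X)=1=\lambda_q$. ∎

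The preceding example is finely tuned. The next theorem allows any admissible inner subsystem, and for $n\ge3$ it shows that fragility can persist under all small changes of the interconnection.

**Theorem 2** (Fragile Cascades with Arbitrary Subsystems). *Let $f_0$ and $g$ be admissible. If $n=2$, then $\mathcal C(f_0,g)$ contains a fragile cascade. If $n\ge3$, it contains a nonempty open set of fragile cascades.*

*Proof.* Choose an unstable equilibrium $q$ of $g$ and a chart in which $q=0$. Let $L=Dg(0)$, and let $\Upsilon^t$ be the flow of $g$. Given $K>1$, we may assume that
$$\|Dg\|<\log K\quad\text{on a ball about }0.\tag{7}$$
Indeed, we can multiply $f_0$ and $g$ by a small constant and divide the resulting system by it at the end. The choice of $K$ below does not depend on this constant.

Both constructions contain a flow box with outer coordinates $(\tau,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ in which
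$$\dot\tau=1,\qquad \dot\zeta=y_1\sigma(\tau),\qquad \dot y=g(y).\tag{8}$$
Here $\sigma\in C_c^\infty((0,1),\mathbb R^{n-1})$ has linearly independent components. Let $P$ be the first return map to a section $\Pi\subset\{\tau=0\}$. By a *perturbation* of $P$ we mean $P\circ h$, where $h$ is $C^\infty$-close to the identity and equals it outside a fixed compact subset of $\Pi$. Lemma 1 of the Appendix realizes these by small feedbacks. It therefore suffices to find arbitrarily small perturbations with a hyperbolic periodic sink.

We use the following observation twice. If $\mathcal G$ is a local diffeomorphism at $z\in\Pi$, any 1-jet close to that of $\mathcal G$ at $z$ is a 1-jet of some $\mathcal G\circ h$. Obtained by cutting off an affine map, $h$ is supported in a prescribed ball about $z$ and tends to the identity as the jets converge.

**Step 1.** *The claim holds for $n=2$.*

*Proof.* Choose $K$ with $K^{d^3+3}<2$. Near the outgoing ray of $\Gamma$, the coordinates $\tau=\log\xi$ and $\zeta=\xi^3\eta$ give $v=\partial_\tau$. Add the coupling (8) there, and apply (2). Then $\Pi\subset\{\xi=1\}$ has coordinates $(\eta,y)$, and $P=\mathcal L\circ\mathcal G$. The passage $\mathcal G:(\eta,y)\mapsto(\xi,y)$ to the section $\eta=1$ is a local diffeomorphism fixing zero, and the passage near the saddle is
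$$\mathcal L(\xi,y)=\big(\xi^3,\Upsilon^{-\log\xi}(y)\big),\qquad \xi>0.$$

Choose a matrix $J$ arbitrarily close to $D\mathcal G(0)$ whose $y$-columns $\binom cA$ form an observable pair $(A,c)$. Apply Lemma 2 of the Appendix with $E=e^L$, obtaining $\ell_m=O(K^{d^2m})$ for infinitely many $m$. Since $L$ is invertible, there are points $y_m=O(e^{-m}K^{d^2m})$ with
$$g(y_m)=e^{-m}\ell_m.$$
Let $y_m'=\Upsilon^{-m}(y_m)$ and $W_m=D\Upsilon^m(y_m')$. By (7), the orbit segment from $y_m'$ to $y_m$ stays within $K^m|y_m|$ of zero. Variation of constants gives
$$\|E^{-m}W_m-I\|=O\big(me^{-m}K^{(d^2+3)m}\big)\to0.$$

Perturb $\mathcal G$ so that it sends $(e^{-3m},y_m)$ to $(e^{-m},y_m')$ with derivative $\operatorname{diag}(1,W_m^{-1}E^m)J$. The first of these points is then fixed by the return map. At the second, $D\mathcal L$ is given by
$$d\eta^+=3e^{-2m}d\xi,\qquad dy^+=W_m\,dy-\ell_m\,d\xi.$$
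Thus the Jacobian of the return map has $y$-block $E^mA-\ell_mc$, its $y$-rows are $O(K^{d^2m})$, and its remaining row is $O(e^{-2m})$. By Lemma 2, the fixed point is a sink for large $m$. Taking $J$ close to $D\mathcal G(0)$, and then $m$ large, makes the perturbation arbitrarily small. ▼

From now on, $n\ge3$ and $s=d+1$.

**Step 2.** *There are $\mu,K_1>1$ with $K_1^{s^3}<\mu$, and a nonempty open set $\mathcal U\subset\mathcal C(f_0,g)$, with the following property. For each $f\in\mathcal U$, an arbitrarily small perturbation of $P$ preserves $\{y=0\}$, and its restriction there has a periodic saddle $p$ with a homoclinic tangency. The multipliers $U,S_i$ of $p$ within $\{y=0\}$, and the multipliers $E_i$ normal to it, satisfy*
$$|U|>\mu,\qquad |US_i|<\mu^{-1},\qquad K_1^{-1}<|E_i|<K_1.\tag{9}$$

*Proof.* Take a vector field on $\mathbb R^{n-1}=\mathbb R^2\times\mathbb R^{n-3}$ equal to $(v,-3z)$ near $\Gamma\times\{0\}$ and to $\zeta\mapsto-\zeta$ far away. Its time-one map $T_0$ extends to $\mathbb S^{n-1}$ with a hyperbolic source at infinity. The origin is a sectionally dissipative saddle, and $\Gamma$ provides a homoclinic tangency.

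Choose large closed balls $D'\subset\operatorname{int}D$ with $T_0(D)\subset\operatorname{int}D'$. Apply Fact 2 so close to $T_0$ that every $T\in\mathcal N$ preserves orientation, maps $D$ into $\operatorname{int}D'$, and has no saddle outside $D$. The orbit of $p(T)$ and its unstable manifold then lie in $\operatorname{int}D'$. After shrinking $\mathcal N$, the period $r$ of $p(T)$ is constant, and the first two inequalities of (9) hold with a fixed $\mu>1$. Choose $K$ so that $K_1=K^{3r}$ satisfies $K_1^{s^3}<\mu$.

Fix $T_1\in\mathcal N$. As an orientation-preserving embedding of a ball, $T_1|_D$ is the endpoint of a compactly supported isotopy of $\mathbb R^{n-1}$. Define a model on $(\mathbb R/2\mathbb Z)\times\mathbb R^{n-1}$ with $\dot\tau=1$, which follows (8) near $0\le\tau\le1$ and performs this isotopy during $1<\tau<2$. This solid torus embeds in $\mathbb R^n$, so (2) gives a cascade $f_1$. Take $\Pi$ as in Lemma 1.

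For every $f$ near $f_1$, the return map preserves $\{y=0\}$, since $g(0)=0$. Its restriction $T$ is close to $T_1$ on $D$, so it extends to a member of $\mathcal N$. There is thus an arbitrarily close $\tilde T\in\mathcal N$ with a tangency. Choose $h$ preserving $y$ and equal to $T^{-1}\circ\tilde T$ on $D'\times\{0\}$. The normal multipliers of $P\circ h$ at $p(\tilde T)$ are the eigenvalues of $e^{tL}$ for some $0<t<3r$. Hence (7) gives the last part of (9). ▼

Fix $f\in\mathcal U$, and continue to write $P$ for the perturbed map.

**Step 3.** *After a further arbitrarily small perturbation preserving (9), there are smooth coordinates $(\xi,y,\eta)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-2}$ near $p$ in which $P^r=\operatorname{diag}(U,E,S)$. Moreover, an iterate $\mathcal G$ of $P$ sends some $z^-=(\xi_0,0,0)\ne0$ to some $z^+=(0,0,\eta_0)$, and the $(\xi,y)$-components of $D\mathcal G(z^-)\partial_\xi$ vanish.*

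*Proof.* Within $\{y=0\}$, straighten the local stable and unstable manifolds of $p$. Take a ball about $p$ that meets the orbit of tangency only in its two tails, which lie on these manifolds. A perturbation supported in this ball that preserves both manifolds and $\{y=0\}$ also preserves the tangency. Its derivative at $p$ can be any block diagonal matrix near the identity.

We can thus arrange that no multiplier is a product of two or more multipliers, with repetition allowed. Under this nonresonance condition, Sternberg's theorem [18] gives $C^\infty$ linearizing coordinates.

By (9), points on the local unstable curve just considered converge backward faster than any nonzero $y$-component can. In the new coordinates that curve is therefore the $\xi$-axis. Likewise, the local stable manifold just considered is the $\eta$-space. Take $z^-$ and $z^+$ on the two tails of the orbit of tangency. ▼

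**Step 4.** *An arbitrarily small perturbation of $P$ has a hyperbolic periodic sink.*

*Proof.* By Step 3, we can choose $J$ arbitrarily close to $D\mathcal G(z^-)$ with upper left $s\times s$ block
$$\hat A=\begin{bmatrix}0&c\\0&A\end{bmatrix},\qquad (A,c)\text{ observable}.$$
Let $\hat c=(1,0,\dots,0)$ and $\hat E=\operatorname{diag}(1,E)$. The pair $(\hat A,\hat c)$ is observable, since $\hat c\hat A^i=(0,cA^{i-1})$ for $i\ge1$. Lemma 2 gives $\ell_m=O(K_1^{s^2m})$ for infinitely many $m$.

Let $J_m$ be $J$ with the first $s$ entries of its first column replaced by $-U^{-m}\hat E^{-m}\ell_m$. Since $K_1^{s^2+1}<\mu$, we have $J_m\to J$. Define
$$z_m^-=(\xi_0,0,S^m\eta_0),\qquad z_m^+=(U^{-m}\xi_0,0,\eta_0).$$
Then $z_m^\pm\to z^\pm$ and $P^{rm}(z_m^+)=z_m^-$.

The point $z^-$ is isolated in the closure of its orbit. Fix a small closed ball $B$ about it that misses the rest of this closure. Choose $h$, supported in $B$, so that $\mathcal G\circ h$ sends $z_m^-$ to $z_m^+$ with derivative $J_m$. For large $m$, the intermediate iterates avoid $B$. Hence $z_m^-$ is periodic for $P\circ h$, with monodromy $\operatorname{diag}(U^m,E^m,S^m)J_m$. This matrix is conjugate to
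$$\operatorname{diag}(\hat E^m,S^m)\,J_m\,\operatorname{diag}(U^m,I,I).$$
The upper left block of the latter is $\hat E^m\hat A-\ell_m\hat c$. Its first $s$ rows are $O(K_1^{s^2m})$, and its other rows are $O(|U|^m\|S^m\|)=O(\mu^{-m})$. By Lemma 2, its spectral radius tends to zero. As in Step 1, $h$ can be made arbitrarily close to the identity. Thus every $f\in\mathcal U$ is fragile. ∎

## III. Optimality of the Main Results

We now show that the rate in Theorem 1 and the dimensions in Theorem 2 cannot be improved. The proof uses the classical method of invariant cones [19] and the following facts.

**Fact 3** (Conley [20]). *For a vector field on a closed manifold, every $\omega$-limit set is a connected subset of $\mathcal R$, the flow restricted to $\mathcal R$ is chain recurrent, and $\mathcal R$ depends upper semicontinuously on the vector field.*

### A. The Critical Rate

**Theorem 3** (Robustness of a Cascade). *Let $f_0$ and $g$ be admissible, and let $f\in\mathcal C(f_0,g)$. Suppose that for each unstable equilibrium $q$ of $g$, every connected component $C$ of $\mathcal R(f_q)$ is a point, is a hyperbolic periodic orbit, or satisfies*
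$$\chi_q(C)<\lambda_q.\tag{10}$$
*Then the cascade is robust.*

*Proof.* The chain recurrent set of the cascade projects into the finite set $\mathcal R(g)$. By Fact 3, it is therefore contained in
$$R=\bigcup_{g(q)=0}\mathcal R\big(f(\cdot,q)\big)\times\{q\}.$$

**Step 1.** *Each component $Z\ne\{(0_X,0_Y)\}$ of $R$ has a neighborhood $N_Z$ such that, for all vector fields sufficiently $C^1$-close to the cascade, the points whose forward orbits stay in $N_Z$ form a null set.*

*Proof.* If $Z=C\times\{q\}$ with $C$ a hyperbolic periodic orbit, then $Z$ is a hyperbolic periodic orbit with an unstable multiplier. The claim follows from the local stable manifold theorem for its continuation.

In the other cases, we choose product coordinates $(u,w)$ near $Z$, with $u$ Euclidean and $u=0$ on $Z$. If $Z$ is an equilibrium, let $u$ be its unstable coordinates and $w$ the remaining spectral coordinates. If (10) holds, let $u$ be the spectral coordinates of $Dg(q)$ with real part $\lambda_q$, and let $w$ comprise $x$ and the remaining spectral coordinates. In both cases $\dim u\ge1$, and along $Z$ the derivative of the time-$T$ map is
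$$\begin{bmatrix}A&0\\B&D\end{bmatrix},$$
with $A$ constant. For large $T$,
$$m:=\|A^{-1}\|^{-1}>\max\{1,\max_Z\|D\|\}.$$
Under (10), this holds because $D$ is a triangular cocycle whose diagonal blocks grow at uniform rates below $\lambda_q$.

Choose $m>m_1>m_2>\max\{1,\max_Z\|D\|\}$ and $M>\max_Z\|B\|$. Then choose $\theta,\delta>0$ with
$$\theta M+m_2\le m_1,\qquad \delta(1+1/\theta)\le m-m_1.$$
On a neighborhood $N'$ of $Z$, the time-$T$ map $(u,w)\mapsto(u^+,w^+)$ of every nearby field satisfies
$$\|\partial_uu^+-A\|\le\delta,\quad\|\partial_wu^+\|\le\delta,\quad\|\partial_uw^+\|\le M,\quad\|\partial_ww^+\|\le m_2.$$

Consider two points with $\theta\operatorname{dist}(w_1,w_2)\le|u_1-u_2|$. If both lie in a sufficiently small neighborhood $N_Z$, a minimizing product geodesic joins them within $N'$. Integrating along it gives
$$|u_1^+-u_2^+|\ge m_1|u_1-u_2|\ge\theta\operatorname{dist}(w_1^+,w_2^+).$$
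By iteration, two distinct points with the same $w$ cannot both stay in $N_Z$ forever. Fubini's theorem proves the claim. ▼

**Step 2.** *Every sufficiently $C^1$-close field is almost globally asymptotically stable.*

*Proof.* For the hyperbolic sink $Z=\{(0_X,0_Y)\}$, choose $N_Z$ inside the basin of its continuation for all nearby fields. Components of a compact metric space have neighborhood bases of sets that are both open and closed. Hence $R$ is covered by finitely many disjoint open sets, each contained in some $N_Z$. By Fact 3, every trajectory of a nearby field eventually stays in one of these sets. By Step 1, the initial conditions not attracted to the sink lie in a countable union of null sets. ∎

**Remark 1.** In Theorem 1, every component satisfies $\chi_q(C)\le\lambda_q$, so (10) cannot be weakened to a nonstrict inequality. That example fails at every small positive gain, yet it becomes robust when $g$ is replaced by $(1+\delta)g$, for any $\delta>0$.

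### B. The Critical Dimensions

**Corollary 1** (Curves and Surfaces). *Let $f_0$ and $g$ be admissible. If $n=1$, every cascade in $\mathcal C(f_0,g)$ is robust. If $X$ is an orientable surface, the robust cascades are open and dense in $\mathcal C(f_0,g)$.*

*Proof.* Let $X=\mathbb S^1$. If $f_q$ has no zeros, then $D\Theta_q^t(x)=f_q(\Theta_q^tx)/f_q(x)$ is bounded, so (10) holds. Otherwise, every ergodic measure is concentrated at a zero. A hyperbolic zero is a sink or a source, hence is isolated in $\mathcal R(f_q)$. By Fact 1, every component other than a point has $\chi_q(C)=0$. Theorem 3 applies in both cases.

On a closed orientable surface, Morse–Smale fields are dense by Peixoto's theorem [21]. Their chain recurrent sets consist of finitely many hyperbolic equilibria and periodic orbits. We can perturb the finitely many frozen fields independently, so Theorem 3 gives density. Robustness is an open property by definition. ∎

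## IV. Application of the Results

We return to the two pendula of [1]. Here $X=Y=T\mathbb S^1$, and both $f_0$ and $g$ are given by $\ddot\phi=-\sin\phi-\dot\phi$. These manifolds are not closed, but the periodic orbits of Theorem 1 are constructed locally. The upright equilibrium $q$ has exactly one unstable eigenvalue, so the model $\hat f$ from (3) is available. In place of (2), take
$$f=f_0+\rho\rho_q(\hat f-f_0).$$

The interconnection term has compact support and vanishes near $y=0_Y$, so it satisfies the growth condition of [1, Thm. 2]. The hypotheses on the subsystems are verified in [1, Sec. IV]. Hence the cascade is almost globally asymptotically stable. Under the feedback $\varepsilon k$, it has a stable periodic orbit for every small $\varepsilon>0$. Along that orbit, the inner pendulum remains nearly upright forever.

## V. Discussion

There is no conflict with the disturbance result of [4], whose exceptional set of initial conditions depends on the disturbance signal. In a feedback loop, each initial condition generates its own signal. Our examples contain an open set of initial conditions, each exceptional for the signal it generates.

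The frozen systems over the unstable inner equilibria play no role in [1], since they occupy a null set. Our results show that they matter for robustness. Theorem 3 offers two remedies: make these systems Morse–Smale, or make the inner subsystem *leave its unstable equilibria* sufficiently fast.

The examples have limitations. The basins of the periodic orbits shrink to measure zero with the feedback, as they must, because each compact subset of the original basin remains attracted to the sink under small enough perturbations. The constructions are smooth but not analytic, and the feedback in Theorem 2 depends on the cascade. We do not claim density of robust cascades on nonorientable surfaces.

## VI. Conclusion

We have shown that the hypotheses certifying almost global asymptotic stability of a cascade do not protect it against weak feedback. For any admissible subsystems on closed manifolds, fragility is impossible in outer dimension one, possible but nowhere dense on orientable surfaces, and present on an open set of interconnections in every higher dimension. A strict inequality between outer expansion and inner instability restores robustness, and at equality there are cascades that fail at every small positive gain.

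## References

[1] J. Welde, M. D. Kvalheim, and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535, 2023.

[2] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, 1994.

[3] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] P. Feketa, H. Stein Shiromoto, and S. Dashkovskiy, "Almost ISS property for feedback connected systems," arXiv:1610.02323, 2016.

[6] D. Angeli and D. Efimov, "Characterizations of input-to-state stability for systems with multiple invariant sets," *IEEE Trans. Autom. Control*, vol. 60, 2015.

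[7] P. Forni and D. Angeli, "Perturbation theory and singular perturbations for input-to-state multistable systems on manifolds," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[8] D. Turaev, "On dimension of non-local bifurcational problems," *Int. J. Bifurcation Chaos*, vol. 6, 1996.

[9] J. C. Tatjer, "Three-dimensional dissipative diffeomorphisms with homoclinic tangencies," *Ergodic Theory Dynam. Systems*, vol. 21, 2001.

[10] C. Bonatti, L. J. Díaz, and E. R. Pujals, "A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources," *Ann. of Math.*, vol. 158, 2003.

[11] A. J. Homburg and B. Sandstede, "Homoclinic and heteroclinic bifurcations in vector fields," in *Handbook of Dynamical Systems*, vol. 3, 2010.

[12] F. J. Romeiras, C. Grebogi, E. Ott, and W. P. Dayawansa, "Controlling chaotic dynamical systems," *Physica D*, vol. 58, 1992.

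[13] S. J. Schreiber, "On growth rates of subadditive functions for semiflows," *J. Differential Equations*, vol. 148, 1998.

[14] S. E. Newhouse, "The abundance of wild hyperbolic sets and non-smooth stable sets for diffeomorphisms," *Publ. Math. IHÉS*, vol. 50, 1979.

[15] J. Palis and M. Viana, "High dimension diffeomorphisms displaying infinitely many periodic attractors," *Ann. of Math.*, vol. 140, 1994.

[16] S. V. Gonchenko, D. V. Turaev, and L. P. Shilnikov, "On the existence of Newhouse domains in a neighborhood of systems with a structurally unstable Poincaré homoclinic curve (the higher-dimensional case)," *Russian Acad. Sci. Dokl. Math.*, vol. 47, 1993.

[17] I. Shilin, "Locally topologically generic diffeomorphisms with Lyapunov unstable Milnor attractors," arXiv:1604.02437, 2016.

[18] S. Sternberg, "On the structure of local homeomorphisms of Euclidean $n$-space, II," *Amer. J. Math.*, vol. 80, 1958.

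[19] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.

[20] C. Conley, *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[21] M. M. Peixoto, "Structural stability on two-dimensional manifolds," *Topology*, vol. 1, 1962.

[22] A. Lazrag, L. Rifford, and R. O. Ruggiero, "Franks' lemma for $C^2$-Mañé perturbations of Riemannian metrics and applications to persistence," *J. Mod. Dyn.*, vol. 10, 2016.

## Appendix

### A. Realizing Perturbations by Feedback

We show that feedback into the inner equation alone can produce any small change of a return map. Controllability has been used in a similar way to realize changes of the *linearized* return map; see, e.g., [22].

**Lemma 1.** *Let $D\subset\mathbb R^{n-1}$ be a closed ball, and suppose $(f_1,g)$ has the form (8) near $[0,1]\times D\times\{0\}$, with $g(0)=0$. For small $\delta>0$, put $\Pi=\{0\}\times\operatorname{int}D\times\{|y|<\delta\}$. Let $f$ be sufficiently close to $f_1$, with first return map $P$ to $\Pi$. Suppose diffeomorphisms $h_j$ of $\Pi$ tend to the identity in $C^\infty$ and equal it outside a fixed compact set. Then, for large $j$, there are feedbacks $k_j\to0$ in $C^\infty$, supported in the flow box over $\Pi$, for which the return map of (1) is $P\circ h_j$ wherever the latter is defined.*

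*Proof.* Add an input $\nu\in C_c^\infty((0,1),\mathbb R^d)$ to the inner equation of (8). The linearization along $y=0$ is
$$\dot{\bar\zeta}=\sigma(t)\bar y_1,\qquad \dot{\bar y}=L\bar y+\nu,\qquad (\bar\zeta,\bar y)(0)=0.$$
Any value of $\bar y(1)$ is reachable. Also, any smooth $\bar y$ compactly supported in $(0,1)$ is produced by $\nu=\dot{\bar y}-L\bar y$. Since the components of $\sigma$ are independent, these functions yield every value of $\bar\zeta(1)$ with $\bar y(1)=0$. Thus there are inputs $\nu_1,\dots,\nu_N$, where $N=n+d-1$, whose endpoints form a basis of $\mathbb R^N$.

For $w\in\Pi$ and small $u\in\mathbb R^N$, let $z(t;w,u)$ be the trajectory of $(f,g)$ from $w$ with input $\sum_iu_i\nu_i(t)$. There is a unique $\Psi(w,u)\in\Pi$ near $w$ whose unforced trajectory passes through $z(1;w,u)$ at a time near $1$. We have $\Psi(w,0)=w$. By the choice of inputs and continuity, $\partial_u\Psi(w,0)$ is invertible when $\delta$ is small and $f$ is close to $f_1$.

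The implicit function theorem gives smooth functions $u_j\to0$ in $C^\infty$, with a common compact support, such that $\Psi(w,u_j(w))=h_j(w)$. The maps
$$e_j(t,w)=z\big(t;w,u_j(w)\big)$$
converge in $C^\infty$ to the parametrization of the flow box, and agree with it for $w$ outside that support. They are therefore embeddings for large $j$. Define
$$k_j\big(e_j(t,w)\big)=\sum_iu_{j,i}(w)\,\nu_i(t),$$
and extend by zero. Then $k_j\to0$ in $C^\infty$, and the curves $e_j(\cdot,w)$ solve (1). The trajectory entering at $w$ thus leaves the box on the unforced trajectory of $h_j(w)$, and it meets no further feedback before returning to $\Pi$. ∎

### B. Pole Placement with an Exponential Bound

The point of the next estimate is that its exponents depend only on the dimension.

**Lemma 2.** *Let $A,E$ be real $s\times s$ matrices and $c$ a row vector, with $(A,c)$ observable. Suppose the eigenvalues of $E$ have moduli in $(K^{-1},K)$. Then, for $m$ in an infinite subset of $\mathbb N$, there are vectors $\ell_m=O(K^{s^2m})$ such that $N_m=E^mA-\ell_mc$ is nilpotent.*

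*Moreover, let $M_m$ be square matrices of a fixed size with upper left block $N_m$. If their first $s$ rows are $O(K^{s^2m})$ and their other rows are $o(K^{-s^3m})$, then their spectral radii tend to zero.*

*Proof.* We have $\|E^{\pm m}\|=O(K^m)$. Let $\mathcal O_m$ have rows $c(E^mA)^i$ for $0\le i<s$, and let $\Delta_m=\det\mathcal O_m$. Then $\Delta_0\ne0$, and $\Delta_m$ is a homogeneous polynomial of degree $b=s(s-1)/2$ in the entries of $E^m$. Hence it is a fixed linear functional of $F^m$, where $F=E^{\otimes b}$.

Let $r$ be the degree of the minimal polynomial of $F$. Since $I,F,\dots,F^{r-1}$ form a basis of an algebra containing $F^{-1}$, we can write
$$F^{-m}=\sum_{i<r}\alpha_{m,i}F^i,\qquad \alpha_{m,i}=O(K^{bm}).$$
Multiplying by $F^m$ and applying the functional gives $\Delta_0=\sum_{i<r}\alpha_{m,i}\Delta_{m+i}$. Consequently, $|\Delta_m|^{-1}=O(K^{bm})$ along an infinite set of $m$. Along this set, Cramer's rule gives $\|\mathcal O_m^{-1}\|=O(K^{2bm})$. By Ackermann's formula, the vector
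$$\ell_m=(E^mA)^s\,\mathcal O_m^{-1}(0,\dots,0,1)^\top$$
makes $N_m$ nilpotent. Its norm is $O(K^{(s+2b)m})=O(K^{s^2m})$.

Finally, each nonleading coefficient of the characteristic polynomial of $M_m$ is, up to sign, the sum of the principal minors of a given order. Those contained in $N_m$ sum to zero. Every other minor uses at most $s$ of the first rows and at least one of the remaining rows, so it tends to zero. Hence all eigenvalues of $M_m$ tend to zero. ∎
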